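# Duality under implementation errors: Eigenvalues from two conic quadratic programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the principle "primal worst equals dual best" for conic quadratic programs whose decision is subject to an additive error. We show that the set of $n\times n$ matrices $0\preceq Z\preceq I$ is exactly the robust feasible set of such a program, of size $O(n^5\log n)$, for which the principle holds. As a result, each eigenvalue of a symmetric matrix is the difference of the values of two conic quadratic programs of polynomial size that contain the matrix only in their objectives. The construction extends to the intersection of the semidefinite cone with an ellipsoid centered at the origin, with size polynomial in $n$ and in the logarithm of the condition number. The coefficients used are exponentially large.

*Keywords:* Robust optimization; Optimistic counterpart; Conic quadratic programming; Semidefinite programming

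## 1. Introduction

Consider a convex program whose decision $x\in\mathbb R^k$ is implemented with an unknown error $u$:

$$(\mathrm P)\qquad \min_x\ \{g(x):\ x+u\in R\},\qquad u\in Q. \tag{1.1}$$

Here $g$ is a closed proper convex function, and $Q,R$ are nonempty compact convex sets; see [2] for models of this kind. The robust counterpart of (P) minimizes $g$ over

$$K=\{x:\ x+u\in R\ \text{ for every } u\in Q\},\tag{1.2}$$

which we assume to be nonempty.

Beck and Ben-Tal [1] proved that the dual of a robust counterpart has the same value as the *optimistic* counterpart of the dual, provided that the data enter concavely. This principle has since become a tool for deriving tractable reformulations [9,19]. Problem (1.1) lies outside its hypotheses, because the constraint $\operatorname{dist}(x+u,R)\le0$ is convex in $u$. When the principle nevertheless holds, it has a strong consequence. The robust value of a linear objective is then the difference of its optimal values over $R$ and over $Q$, and no description of $K$ is needed.

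This paper asks how far that consequence reaches when $Q$ and $R$ are conic quadratic. The natural test is the semidefinite cone, which has no conic quadratic representation of any size for matrices of order $n\ge3$ [7]. We show that the matrix interval $\{Z:0\preceq Z\preceq I\}$, which generates this cone, is of the form (1.2), with the principle valid and with $Q,R$ of size $O(n^5\log n)$. We deduce, for example, an identity

$$\lambda_{\max}(C)=\max_{Z\in R}\langle C,Z\rangle-\max_{U\in Q}\langle C,U\rangle\qquad\text{for all symmetric } C,$$

with two other fixed conic quadratic sets of polynomial size. No accuracy parameter and no assumption on eigenvalue gaps is involved.

The closest earlier work concerns polytopes. Hertrich and Loho [12] introduced differences of two linear programs under the name of virtual extended formulations. Black et al. [5] showed that these can be exponentially smaller than ordinary formulations. It is shown in [18] that they have polynomial size for rational polytopes that have vertices of polynomial encoding length and admit polynomial-time optimization. Linear programs can only approximate the sets considered here. In another direction, Scheiderer [17] obtained conic quadratic representations of compact convex semialgebraic sets with smooth, strictly positively curved boundary, a class that excludes the matrix interval.

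Section 2 determines when the principle holds for (1.1), and Section 3 develops a calculus for constructing $Q$ and $R$. Section 4 treats the semidefinite cone and the eigenvalues. In Section 5 we show that the calculus is closed under exact fixed points of contractions. This covers the intersection of the semidefinite cone with an ellipsoid centered at the origin, at a cost polynomial in the logarithm of its condition number. We do not obtain such a bound for arbitrary spectrahedra.

## 2. The optimistic counterpart under implementation errors

As in [1], the letters D, R and O stand for "dual", "robust" and "optimistic". Let $\sigma_S$ denote the support function of $S$, and let $g^*$ be the conjugate of $g$. The Fenchel dual of (P) is

$$(\text{D-P})\qquad \sup_\lambda\ \{-g^*(-\lambda)-\sigma_R(\lambda)+\lambda^Tu\}.$$

Choosing the most favorable $u\in Q$ gives

$$(\text{OD-P})\qquad \sup_\lambda\ \{-g^*(-\lambda)-\sigma_R(\lambda)+\sigma_Q(\lambda)\},$$

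whereas the dual of the robust counterpart (R-P) is

$$(\text{DR-P})\qquad \sup_\lambda\ \{-g^*(-\lambda)-\sigma_K(\lambda)\}.$$

**Proposition 2.1.** *The following are equivalent:*

*(i) $K+Q=R$;*

*(ii) (OD-P) and (DR-P) are the same problem for every $g$;*

*(iii) their values agree for every linear $g$.*

**Proof.** Statement (i) says that $\sigma_K=\sigma_R-\sigma_Q$, which implies (ii) and hence (iii). For $g(x)=-c^Tx$ the two values are $\sigma_Q(c)-\sigma_R(c)$ and $-\sigma_K(c)$. Thus (iii) implies (i). □

**Example 2.1.** Let $Q$ be the unit disc and $R=[-2,2]^2$, so that $K=[-1,1]^2$. For $g(x)=-x_1-x_2$ the robust value is $-2$, while $\operatorname{val}(\text{OD-P})=\sqrt2-4$. The principle is therefore a real restriction on the pair $(Q,R)$. □

A set is *conic quadratic* if it has a representation

$$\{x:\ Ax+By+c\in\mathcal L\ \text{ for some } y\},\tag{2.1}$$

where $\mathcal L$ is a product of Lorentz cones and half-lines [3]. The *size* of (2.1) is $\dim y+\dim\mathcal L$.

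A *robust formulation* of a compact convex set $K$ is a pair of compact conic quadratic sets $Q,R$ with $K+Q=R$. Its size is the sum of their sizes. For such a pair, comparing support functions shows that (1.2) holds, and Proposition 2.1 shows that primal worst equals dual best.

## 3. Conic quadratic circuits

A *gate* is a map $G:\mathbb R^k\to\mathbb R^l$ for which $\{(x,v):v\ge G(x)\}$ has a representation (2.1), with $c=0$, that is strictly feasible for every fixed $x$. Its size is $l$ plus the size of this representation. The components of a gate are finite and sublinear, and hence Lipschitz.

Linear maps, maxima and the Euclidean norm $\|\cdot\|$ are gates. So are nonnegative combinations of gates, and gates with a linear map substituted for the argument. A partial minimum of a scalar gate is a gate if it is always attained.

A *circuit* applies gates one after another, each to a linear function of the input and of the values already computed. Listing the scalar values in order, we write

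$$v_j=G_j(x,v_1,\dots,v_{j-1}),\qquad j=1,\dots,N.\tag{3.1}$$

The output is a linear function of $(x,v)$, with coefficients of either sign. It is positively homogeneous in $x$. The *size* of the circuit is the sum of the sizes of its gates. Its *height* is a number $h\ge1$ that bounds the absolute values of the output coefficients and the Lipschitz constant of each $G_j$ in each scalar argument.

Our first lemma is a quantitative form of Hartman's composition theorem for differences of convex functions [11]. Its polyhedral analogue appears in [12].

**Lemma 3.1.** *Let $f:\mathbb R^k\to\mathbb R^l$ be computed by a circuit of size $s$ and height $h$. Then $f_i=a_i-b$, where $a_i$ and $b$ are scalar gates of size $O(s)$, with Lipschitz constant $(2h)^{O(s)}$ in each argument. Each of them is the support function of a compact conic quadratic set of size $O(s+k)$.*

*In particular, if $f=\sigma_K$, then $K$ has a robust formulation of size $O(s+k)$.*

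**Proof.** Let $v^*$ solve (3.1), and let $v$ satisfy the relaxed system

$$v_j\ge G_j(x,v_1,\dots,v_{j-1}),\qquad j=1,\dots,N.\tag{3.2}$$

Put $\delta_j=v_j-v_j^*$, $D_j=\sum_{i\le j}|\delta_i|$ and $\gamma=1+2h$. We have $\delta_j\ge-hD_{j-1}$, so $|\delta_j|\le\delta_j+2hD_{j-1}$ and $D_j\le\gamma D_{j-1}+\delta_j$. The linear function $\ell(v)=h\sum_j\gamma^{N-j}v_j$ therefore satisfies

$$\ell(v)-\ell(v^*)\ge hD_N .$$

The $i$th output form differs at $v$ and $v^*$ by at most $hD_N$. Hence $v^*$ minimizes, over (3.2), both $\ell$ and the sum of $\ell$ and that form. Call the two minima $b(x)$ and $a_i(x)$. Then $f_i=a_i-b$, and the Lipschitz bound follows from (3.1) by induction.

Choosing the variables gate by gate shows that the conic representation of (3.2) is strictly feasible for every $x$. Thus $a_i$ and $b$ are gates. Write $b(x)=\min\{\beta^Ty:Ax+By\in\mathcal L\}$. Conic duality [3] gives $b=\sigma_Q$, where

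$$Q=\{-A^T\lambda:\ B^T\lambda=\beta,\ \lambda\in\mathcal L\}.$$

Strict feasibility at $x=0$ makes the set of these $\lambda$ compact. The same argument applies to $a_i$. □

Circuits can multiply, subject to homogeneity. For $M>0$ consider the gate

$$q_M(a,t)=\max_{|r|\le M}\,(2ra-r^2t)=\min\{v+M^2(t'-t):\ t'\ge t,\ vt'\ge a^2,\ v,t'\ge0\}.$$

It is even and $2M$-Lipschitz in $a$, and it equals $a^2/t$ when $t>0$ and $|a|\le Mt$. The *product with bound $M$* is

$$\tfrac14\big[q_{2M}(a+b,t)-q_{2M}(a-b,t)\big].\tag{3.3}$$

It equals $ab/t$ when $t>0$ and $|a|,|b|\le Mt$. It vanishes when $a=0$, whatever $b$ and $t$ are.

We say that a number $\alpha$ is *stored at level* $t>0$ if the circuit has computed $t$ and $t\alpha$. Linear operations, maxima and norms act directly on stored numbers. Formula (3.3) provides three further operations:

$$t\alpha\beta=\frac{(t\alpha)(t\beta)}{t},\qquad t\frac{\alpha}{\beta}=\frac{(t\alpha)\,t}{t\beta},\qquad r\alpha=\frac{(t\alpha)\,r}{t}.\tag{3.4}$$

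These multiply stored numbers, divide by a positive stored number, and move a number to a new level $r$. Each has constant size. Each is exact once we know bounds on $|\alpha|$ and $|\beta|$ and, respectively, on $1/\beta$ or $r/t$. Its height is polynomial in those bounds.

Circuits can also solve equations in which the unknowns have a weak influence. The proof is modeled on the linear program for discounted dynamic programming.

**Lemma 3.2.** *Let $G^+,G^-:\mathbb R^k\times\mathbb R^m\to\mathbb R^m$ be gates of total size $s$. Suppose that their components are $h$-Lipschitz in each $x_j$, where $h\ge1$, and $\frac1{4m}$-Lipschitz in each $z_j$. Then*

$$z=G^+(x,z)-G^-(x,z)\tag{3.5}$$

*has a unique solution $z(x)$, and it is computed by a circuit of size $O(s)$ and height $2h$.*

**Proof.** The right side of (3.5) is a $\frac12$-contraction in $z$ for the norm $\|\cdot\|_\infty$, which gives existence and uniqueness. For $w=(w^+,w^-)\in\mathbb R^{2m}$ define

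$$T_i^\pm(x,w)=G_i^\pm(x,w^+-w^-)+\frac1{4m}\sum_{j=1}^m(w_j^++w_j^-).$$

The map $T$ is nondecreasing in $w$, and $T(x,w+r\mathbf 1)=T(x,w)+\frac r2\mathbf 1$. It is therefore also a $\frac12$-contraction. Its fixed point $w(x)$ is $2h$-Lipschitz in each $x_j$, and $z(x)=w^+(x)-w^-(x)$.

If $w\ge T(x,w)$, then iterating $T$ gives $w\ge w(x)$. Consequently

$$v\ge w(x)\iff v\ge w\ge T(x,w)\ \text{ for some } w .$$

The system on the right is conic quadratic of size $O(s)$. Taking $w=r\mathbf 1$ with $r$ large shows that it is strictly feasible. Thus $w(\cdot)$ is a single gate. □

## 4. The semidefinite cone

Let $\mathbb S^n$, $n\ge2$, be the space of symmetric matrices with the trace inner product. Let $X_+$ be the projection of $X$ onto the semidefinite cone, obtained by replacing the negative eigenvalues by zero.

The difficulty in computing $X_+$ is that the eigenvalues may have arbitrarily different magnitudes. We remove the largest magnitude exactly and rescale what remains, in the spirit of Frank and Tardos [8]. The removal uses the Newton–Schulz iteration for the matrix sign function [13].

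**Theorem 4.1.** *The map $X\mapsto X_+$ is computed by a circuit of size $O(n^5\log n)$ and height $n^{O(1)}$. The set $\{Z\in\mathbb S^n:0\preceq Z\preceq I\}$ has a robust formulation of size $O(n^5\log n)$, with rational data computable in time polynomial in $n$.*

**Proof.** We first construct a circuit $\psi$ of size $O(n^4\log n)$ with the following property. If $Y=\sum_iy_i\xi_i\xi_i^T$ is a spectral decomposition, then $\psi(Y)=\sum_ip_iy_i\xi_i\xi_i^T$, where

$$0\le p_i\le1,\qquad p_i=0\ \text{ if } y_i<0,\qquad p_i=1\ \text{ if } y_i\ge\|Y\|_F/n.\tag{4.1}$$

The circuit computes $t=\|Y\|_F$ and stores all numbers at level $t$. Homogeneity gives $\psi(0)=0$ and allows us to assume that $t=1$.

*Approximate signs.* Put

$$\delta=\frac1{2n(n+1)},\qquad \mu=\frac1{32n^3},\qquad \tau_j=(2j-1)\delta,\quad j=1,\dots,n+1.$$

The intervals $(\tau_j-\delta,\tau_j+\delta)$ are disjoint and lie in $(0,1/n)$. At least one of them contains no eigenvalue of $Y$. Call such an index $j$ *free*.

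For every $j$, start from $S=\frac12(Y-\tau_jI)$ and iterate $S\leftarrow\frac12(3S-S^3)$. The scalar map $r\mapsto\frac12(3r-r^3)$ is odd, preserves signs and maps $[0,1]$ into itself. On $[0,\frac12]$ it multiplies $r$ by at least $\frac{11}8$. On $[\frac12,1]$ it multiplies $1-r$ by at most $\frac34$. After a fixed number $O(\log n)$ of iterations we thus have matrices $S_j$ and $E_j=I-S_j^2\succeq0$ such that

$$\operatorname{sign}S_j=\operatorname{sign}(Y-\tau_jI)\ \text{ for all } j,\qquad \|E_j\|_F\le\mu/4\ \text{ for free } j .$$

*Exact signs.* For every $j$ consider the following system in the $m=2n^2$ entries of two matrices $D,V$:

$$D=\tfrac12(E_j+D^2),\qquad V=\tfrac12(E_j+D^2)+DV.\tag{4.2}$$

Replace every scalar product in (4.2) by (3.3) with bound $\mu$. Each entry on the right contains at most $2n$ products. It is therefore a difference of two gates that are Lipschitz in each unknown with constant $4n\mu=1/(4m)$. By Lemma 3.2, a circuit of size $O(n^3)$ computes the unique solution $(D_j,V_j)$ of the modified system.

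Suppose that $\|E_j\|_F<\mu/2$. The matrices

$$D=I-(I-E_j)^{1/2},\qquad V=(I-E_j)^{-1/2}-I$$

solve (4.2), and their entries are at most $\mu$ in absolute value. Hence they also solve the modified system, and they equal $D_j,V_j$. It follows that $S_j(I+V_j)=\operatorname{sign}S_j$. In this case

$$\Pi_j=\tfrac12(I+S_j+S_jV_j)$$

is exactly the spectral projector of $Y$ for the eigenvalues above $\tau_j$.

*Combining the thresholds.* Define

$$\omega_j=\max\{0,\ \mu/2-\|E_j\|_F\},\qquad w_j=\frac{\omega_j}{\sum_i\omega_i},\qquad \psi(Y)=\Big(\sum_jw_j\Pi_j\Big)Y.$$

A free index exists, so the denominator is at least $\mu/4$ and the division is exact. If $w_j>0$, then $\Pi_j$ is the exact projector. If $w_j=0$, then (3.3) returns zero for $w_j\Pi_j$, whatever value was computed for $\Pi_j$. This proves (4.1). We have used $O(n\log n)$ matrix products and $n+1$ systems (4.2), so $\psi$ has the stated size.

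*Reducing the rank.* For an arbitrary $Y$ put $Y'=Y-\psi(Y)+\psi(-Y)$. By (4.1), each eigenvalue moves toward zero without crossing it, and

$$Y_+=\psi(Y)+Y'_+ .$$

If $Y\ne0$, some eigenvalue has absolute value at least $\|Y\|_F/n$, and this eigenvalue becomes zero. Thus $\operatorname{rank}Y'<\operatorname{rank}Y$. With $Y_0=X$ and $Y_{i+1}=Y_i'$ we obtain $Y_n=0$ and

$$X_+=\sum_{i=0}^{n-1}\psi(Y_i).$$

All the bounds used in the products are $n^{O(1)}$, and so is the height.

The support function of $\{0\preceq Z\preceq I\}$ is $\operatorname{tr}X_+$, so Lemma 3.1 gives the robust formulation. The constants in the circuit are explicit rationals, and the weights $h\gamma^{N-j}$ in that lemma have polynomially many bits. □

**Example 4.1 (Semidefinite programming).** Consider

$$\min\{\langle C,Z\rangle:\ \mathcal A(Z)=b,\ 0\preceq Z\preceq I\},\tag{4.3}$$

and suppose that some feasible $Z$ satisfies $0\prec Z\prec I$. Let $(Q,R)$ be the pair of Theorem 4.1, which depends only on $n$. Then (4.3) is the robust counterpart of the conic quadratic program

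$$\min\{\langle C,Z\rangle:\ \mathcal A(Z)=b,\ Z+U\in R\},\qquad U\in Q.\tag{4.4}$$

Include the equations in $g$. By Fenchel duality [15] and Proposition 2.1, (OD-P) attains the value of (4.3). Hence there is a single shift $U\in Q$ for which (4.4) has exactly that value.

Without the equations, any minimizer of $\langle C,U\rangle$ over $Q$ is such a shift. With them, the shift is obtained from a dual solution of (4.3). □

We now pass from $X_+$ to individual eigenvalues. The argument is a branch-free version of the Eisner–Severance method [6] for finding the breakpoints of a convex piecewise linear function. Let $\lambda(X)$ be the vector of eigenvalues $\lambda_1\ge\dots\ge\lambda_n$.

**Theorem 4.2.** *The map $X\mapsto\lambda(X)$ is computed by a circuit of size $O(n^8\log n)$. Consequently:*

*(i) for each $i$ there are compact conic quadratic sets $Q_i,R_i$ of size $O(n^8\log n)$ with $\lambda_i=\sigma_{R_i}-\sigma_{Q_i}$ on all of $\mathbb S^n$;*

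*(ii) if $P\subset\mathbb R^n$ is compact, convex and permutation invariant, and $\sigma_P$ is computed by a circuit of size $s$, then $\{Z:\lambda(Z)\in P\}$ has a robust formulation of size $O(s+n^8\log n)$.*

**Proof.** Let $\varphi(r)=\operatorname{tr}(X-rI)_+$ and $\ell_j=\lambda_1+\dots+\lambda_j$. For $0<j<n$ we have

$$\varphi(r)+jr\ge\ell_j,\qquad\text{with equality if }\ \lambda_{j+1}\le r\le\lambda_j.\tag{4.5}$$

We maintain upper bounds $u_j\ge\ell_j$. Initially $u_0=0$, $u_n=\operatorname{tr}X$, and $u_j=\varphi(0)$ for $0<j<n$. One round computes $r_{ij}=(u_j-u_i)/(j-i)$ for all $i<j$, and then sets

$$u_l\leftarrow\min\Big\{u_l,\ \min_{i<j}\big[\varphi(r_{ij})+l\,r_{ij}\big]\Big\},\qquad 0<l<n.$$

Call $j$ exact if $u_j=\ell_j$. The indices $0$ and $n$ are exact, and an exact index stays exact. If some index is not exact, choose exact indices $i$ and $j\ge i+2$ with no exact index between them. Then $r_{ij}$ is the mean of $\lambda_{i+1},\dots,\lambda_j$, so it lies in $[\lambda_{l+1},\lambda_l]$ for some $i<l<j$. By (4.5), this $l$ becomes exact.

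After $n-1$ rounds we therefore have $\lambda_j=u_j-u_{j-1}$ for all $j$. The circuit of Theorem 4.1 has been used $O(n^3)$ times.

Part (i) now follows from Lemma 3.1. So does (ii), since the set there is convex and has support function $\sigma_P(\lambda(X))$ [14]. □

Part (ii) covers the semidefinite matrices of trace one and the unit balls of the spectral and nuclear norms. The next example is a set that is not defined by eigenvalues alone.

**Example 4.2 (Rotations).** For $n\ge4$, a linear matrix inequality without auxiliary variables that describes $\operatorname{conv}SO(n)$ must have order at least $2^{n-1}$ [16]. The support function of this set is

$$s_1+\dots+s_{n-1}+\operatorname{sign}(\det C)\,s_n,$$

where $s_1\ge\dots\ge s_n$ are the singular values of $C$; see [16]. These are the $n$ largest eigenvalues of $\hat C=\begin{pmatrix}0&C\\C^T&0\end{pmatrix}$.

The upper right block of $\hat C-(\hat C-s_nI)_++(-\hat C-s_nI)_+$ is $s_nW$, where $W$ is an orthogonal polar factor of $C$. If $s_n>0$, then $W$ is stored at level $s_n$. A division-free determinant algorithm of polynomial size [4] then yields $s_n\det W=\operatorname{sign}(\det C)\,s_n$. Its intermediate values are bounded because $W$ is orthogonal. If $s_n=0$, the same circuit returns zero by homogeneity. Hence $\operatorname{conv}SO(n)$ has a robust formulation of polynomial size. □

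## 5. Exact limits of convergent iterations

Lemma 3.2 requires each of the two convex parts to depend weakly on the unknown. This is much stronger than asking that their difference be a contraction, since the parts given by Lemma 3.1 may have exponential Lipschitz constants.

The next theorem removes the requirement. The idea is to cancel the large common slope of the two parts at the fixed point. That slope is a subgradient of $b=\sigma_Q$, and so it comes from a best scenario in (OD-P). It turns out that an approximate best scenario gives the exact fixed point.

**Theorem 5.1.** *Let $\Psi:\mathbb R^k\times\mathbb R^m\to\mathbb R^m$ be computed by a circuit of size $s$ and height $h$, and let $\kappa\ge2$. Suppose that for every $x$ there is a point $z^*(x)$ such that*

$$\|\Psi(x,z)-z^*(x)\|\le(1-1/\kappa)\,\|z-z^*(x)\|\qquad\text{for all } z.$$

*Then $z^*$ is computed exactly by a circuit of size polynomial in $s$, $m$, $\log h$ and $\log\kappa$.*

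We use the central-cut ellipsoid method [10] twice. Assume that $m\ge2$, adding a zero coordinate if necessary. Given an ellipsoid $\{\rho+Bv:\|v\|\le1\}$ and a cut $d^T(u-\rho)\le0$, the method sets

$$\xi=\frac{B^Td}{\|B^Td\|},\qquad \rho\leftarrow\rho-\frac{B\xi}{m+1},\qquad B\leftarrow B\Big(\frac m{\sqrt{m^2-1}}(I-\xi\xi^T)+\frac m{m+1}\xi\xi^T\Big).$$

Start from the ball of radius $\Delta\ge2$ about the origin, and put

$$N=\lceil4m(m+1)\ln\Delta\rceil+1,\qquad\Gamma=2^N\Delta.\tag{5.1}$$

Each step multiplies the volume by at most $e^{-1/(2m+2)}$. Hence no ball of radius $1/\Delta$ inside the initial ball satisfies $N$ successive cuts.

During these steps $\|\rho\|$, $\|B\|$ and $\|B^{-1}\|$ stay at most $\Gamma$. If $\rho,B,d$ are stored at a common level and $\Gamma^{-2}\le\|d\|\le\Gamma^2$, then (3.4) performs the update exactly, with size $O(m^2)$ and height $\Gamma^{O(1)}$.

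**Proof of Theorem 5.1.** We suppress $x$; no constant below depends on it. The residual $e(z)=\|z-\Psi(z)\|$ satisfies

$$\|z-z^*\|/\kappa\le e(z)\le2\|z-z^*\|.\tag{5.2}$$

Let $\operatorname{clip}(y,c)$ be the projection of $y$ onto the cube $c+\kappa e(c)[-1,1]^m$. It is computed with maxima and minima. The cube contains $z^*$, so for all $y$ and $c$,

$$\|\operatorname{clip}(y,c)-z^*\|\le\min\{\|y-z^*\|,\ 4m\kappa\|c-z^*\|_\infty\}.\tag{5.3}$$

In particular, clipping with a meaningless point $c$ does no harm.

*Step 1: Acceleration.* Let $F(c)=c-\Psi(c)$. The hypothesis gives $F(c)^T(c-z^*)\ge\|c-z^*\|^2/\kappa$.

Given $z\ne z^*$, put $t=e(z)$, $\delta=1/(16m\kappa)$ and $\Delta=2\kappa/\delta$. Run the ellipsoid method at level $t$. At the center $\rho$, use the cut $d=F(c)/t$, where $c=z+t\rho$.

As long as $\|c-z^*\|\ge\delta t$, we have $\delta/\kappa\le\|d\|\le2(\Gamma+\kappa)$, so the update is exact. Moreover, for every $y$ with $\|y-z^*\|\le t/\Delta$,

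$$F(c)^T(c-y)\ge\|c-z^*\|\big(\|c-z^*\|/\kappa-2t/\Delta\big)\ge0.$$

Thus the ball of radius $1/\Delta$ about $(z^*-z)/t$, which lies in the initial ball, satisfies the cut. It follows that one of the first $N$ points $c$ is within $\delta t$ of $z^*$.

Clip $z$ successively with all $N$ points. By (5.2) and (5.3), the result is within $4m\kappa\delta t\le\frac12\|z-z^*\|$ of $z^*$. If $z=z^*$, the result is $z^*$ by (5.3).

Put $\varepsilon=1/(4m)$. Replacing $\Psi$ by $O(\log m)$ iterations of the map just constructed, we may assume that

$$\|\Psi(z)-z^*\|\le\tfrac\varepsilon4\|z-z^*\|.\tag{5.4}$$

From now on $e$ and $\operatorname{clip}$ refer to this new map, with $\kappa=2$. By Lemma 3.1, $\Psi_i=a_i-b$ for gates $a_i,b$ of polynomial size. They are $L$-Lipschitz in $z$, where $L\ge1$ and $\log L$ is polynomial. Redefine $\Delta=8L/\varepsilon$, and take $N,\Gamma$ from (5.1).

*Step 2: An equation with weak dependence.* Let $H(v,t)=\frac12\sum_iq_{2\Gamma}(v_i,t)$. If $t>0$ and $\|v\|_\infty\le2\Gamma t$, then $H=\|v\|^2/(2t)$, and its gradient in $v$ is $v/t$. For $f\in\{a_1,\dots,a_m,b\}$ define

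$$\hat f(z,w,t)=\min_{y}\ \{f(y)+H(y-w,t)+\varepsilon\|y-z\|\}.$$

The minimum is attained because $2\Gamma>L$. Hence $\hat f$ is a gate, and it is $\varepsilon$-Lipschitz in $z$. By Lemma 3.2, a circuit of polynomial size computes the solution $\zeta(w,t)$ of

$$z_i=\hat a_i(z,w,t)-\hat b(z,w,t),\qquad i=1,\dots,m.\tag{5.5}$$

We claim that if $t>0$, $\|w-z^*\|\le2\Gamma t$, $p\in\mathbb R^m$ and $\pi\in\partial b(p)$, then

$$\Big\|\pi-\frac{w-z^*}t\Big\|\le\frac{3\varepsilon}4\quad\Longrightarrow\quad\|\zeta(w,t)-z^*\|_\infty\le4L\|p-z^*\|.\tag{5.6}$$

Indeed, convexity and (5.4) give, for every $y$,

$$\begin{aligned}
b(y)-b(z^*)&\ge\pi^T(y-z^*)-2L\|p-z^*\|,\\
a_i(y)-a_i(z^*)&\ge b(y)-b(z^*)-\tfrac\varepsilon4\|y-z^*\|,\\
H(y-w,t)-H(z^*-w,t)&\ge-\tfrac1t(w-z^*)^T(y-z^*).
\end{aligned}$$

Under the premise of (5.6), the term $\varepsilon\|y-z^*\|$ in the definition of $\hat f(z^*,w,t)$ absorbs all the terms on the right that depend on $y$. Together with the choice $y=z^*$, this shows that

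$$-2L\|p-z^*\|\le\hat f(z^*,w,t)-f(z^*)-H(z^*-w,t)\le0$$

for each $f$. Since $a_i(z^*)-b(z^*)=z_i^*$, the point $z^*$ satisfies (5.5) up to an error of at most $2L\|p-z^*\|$ in each coordinate. The right side of (5.5) is a $\frac12$-contraction, and (5.6) follows.

*Step 3: Searching for a best scenario.* Put $\theta=1/(128mL)$ and $\eta=\varepsilon^2/(32\Gamma)$. Choose $J$ minimal with $2^{1-J}\le\eta\theta$. Starting from $y_0=0$, $\rho_0=0$ and $B_0=\Delta I$, compute

$$t_j=\theta e(y_j),\qquad z_j=\Psi^J(y_j),\qquad \zeta_j=\zeta(z_j+t_j\rho_j,\ t_j),\qquad y_{j+1}=\operatorname{clip}(y_j,\zeta_j).$$

The pair $(\rho_j,B_j)$ is stored at level $t_j$, and its update is specified below. By (5.2)–(5.4),

$$\|z_j-z^*\|\le\eta t_j,\qquad t_{j+1}\le4t_j,\qquad t_{j+1}\le16m\theta\|\zeta_j-z^*\|_\infty.\tag{5.7}$$

If some $y_j$ equals $z^*$, then so do all later ones by (5.3), whatever the other gates compute. We show that $y_N=z^*$. Suppose otherwise, so that $t_0,\dots,t_N>0$.

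To obtain the $j$th cut, let $r=t_{j+1}$. Move $(\rho_j,B_j)$ to level $r$, which (5.7) permits, and put $w=z_{j+1}+r\rho_j$. Consider the gate

$$\tilde b(w,r)=\min_y\ \{b(y)+H(y-w,r)\}.$$

Subgradients of $b$ have norm at most $L<2\Gamma$, so any minimizer lies where $H$ is quadratic. Thus $\tilde b(\cdot,r)$ is the Moreau envelope of $b$. Its gradient is $1/r$-Lipschitz, and at $w$ it equals

$$\pi=(w-p)/r\in\partial b(p),$$

where $p$ is the minimizer [15].

Forward differences with step $\eta r/m$ give a vector $\tilde\pi$ with $\|\tilde\pi-\pi\|\le\eta$. The vector $r\tilde\pi$ is a fixed linear function of $m+1$ values of $\tilde b$, so $\tilde\pi$ is stored at level $r$. We update the ellipsoid with the cut $\tilde d=\rho_j-\tilde\pi$.

To analyze this cut, put $d=\rho_j-\pi$. Then

$$p-z^*=rd+(z_{j+1}-z^*).\tag{5.8}$$

Suppose that $\|d\|\le\varepsilon/2$. Then $\|p-z^*\|\le r$. Also (5.6) applies to $\zeta_j$, because $(z_j+t_j\rho_j-z^*)/t_j$ is within $\eta$ of $\rho_j$. By (5.7) we get

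$$r\le16m\theta\cdot4Lr=r/2,$$

which is impossible. Hence $\|d\|>\varepsilon/2$. In particular $\varepsilon/4\le\|\tilde d\|\le2\Gamma$, so the update is exact.

Fix $u^*\in\partial b(z^*)$. Monotonicity of $\partial b$, together with (5.7) and (5.8), gives $(\pi-u^*)^Td\ge-2L\eta$. For every $u$ with $\|u-u^*\|\le1/\Delta\le\varepsilon/8$ we therefore have

$$(\rho_j-u)^T\tilde d\ \ge\ \|d\|^2-\frac\varepsilon8\|d\|-2L\eta-2\Gamma\eta\ \ge\ \frac{3\varepsilon^2}{16}-\frac{\varepsilon^2}8\ >\ 0.$$

The ball of radius $1/\Delta$ about $u^*$ lies in the initial ball and satisfies all $N$ cuts. This contradicts the choice of $N$, so $y_N=z^*$.

The numbers $N$ and $J$ are polynomial. Each round uses $O(J)$ copies of $\Psi$, one copy of $\zeta$, $m+1$ copies of $\tilde b$, and one ellipsoid update. The total size is therefore polynomial. □

Combining Theorems 4.1 and 5.1 gives robust formulations of semidefinite sets that need not have any symmetry.

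**Theorem 5.2.** *Let $\mathcal M$ be a self-adjoint positive definite operator on $\mathbb S^n$ with condition number at most $\kappa$, where $\kappa\ge2$. Then*

$$K=\{Z\succeq0:\ \langle Z,\mathcal MZ\rangle\le1\}$$

*has a robust formulation of size polynomial in $n$ and $\log\kappa$.*

**Proof.** After scaling, the spectrum of $\mathcal M$ lies in $[1/\kappa,1]$. Let $Z^*(C)$ minimize $\frac12\langle Z,\mathcal MZ\rangle-\langle C,Z\rangle$ over $Z\succeq0$. It is the fixed point of

$$\Psi(C,Z)=(Z-\mathcal MZ+C)_+ .$$

Projection is nonexpansive, so $\Psi(C,\cdot)$ is a contraction with factor $1-1/\kappa$. By Theorem 4.1, $\Psi$ has a circuit whose size and height are polynomial in $n$. By Theorem 5.1, $Z^*$ has a circuit of size polynomial in $n$ and $\log\kappa$.

Minimizing first along rays shows that $\sigma_K(C)=\|\mathcal M^{1/2}Z^*(C)\|_F$. One more gate and Lemma 3.1 complete the proof. □

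**Remark 5.1.** As $\delta\to0$, the sets $\{Z\succeq0:\|Z\|_F^2+\delta^{-2}\|\mathcal A(Z)\|^2\le1\}$ decrease to the part of the cone $\{Z\succeq0:\mathcal A(Z)=0\}$ that lies in the unit ball. Theorem 5.2 formulates each of them exactly, but its size bound grows with $\log(1/\delta)$ and says nothing about the limit. We leave open whether every compact spectrahedron has a robust formulation of polynomial size. Also, the weights in Lemma 3.1 are exponentially large, so the theorems concern exact expressive power and are not proposed as numerical methods.
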